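# Generalized Caputo fractional differential quasi-variational inequalities: the optimal Ulam–Hyers growth rate and a criterion for stability uniform in the gain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Caputo–Katugampola equations of order $0<\alpha<1$ in Hilbert spaces, coupled with a strongly monotone quasi-variational inequality. The data are Lipschitz and satisfy the Nesterov–Scrimali condition. If the Lipschitz coefficient $\ell(t)$ of the reduced equation lies in $L^{1/\alpha}$, then solutions are unique, and the Ulam constant from $L^{2/(1+\alpha)}$ to $L^{2/(1-\alpha)}$ is at most $C_\alpha\exp\int\ell^{1/\alpha}$. No smallness of $\ell$ is needed. For $\ell$ in the Lorentz space $L^{1/\alpha,1}$ there is a pointwise estimate with the same exponent. The exponent is optimal. We then fix an autonomous system and multiply its right-hand side by a time-dependent gain. Its Ulam–Hyers constant is bounded, over all bounded forcings and all bounded gains dominated in distribution by a given $\beta_0\in L^1$, if and only if $\beta_0\in L^{1/\alpha,1}$ or the reduced vector field is dissipative in some equivalent norm.

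**Keywords:** Generalized Caputo derivative; quasi-variational inequality; Ulam–Hyers stability; singular Gronwall inequality; converse Lyapunov theorem

**Mathematics Subject Classification:** 34D20; 26A33; 49J40; 26D10

## 1 Introduction

Differential variational inequalities were put into a common framework by Pang and Stewart [1], and Loi and Vu [2] studied their Ulam–Hyers stability. Du, Lu, Jiang and Xie [3] coupled a Caputo–Katugampola equation with a quasi-variational inequality (QVI). Their main theorem asserts uniqueness and Mittag-Leffler–Ulam–Hyers stability when the Lipschitz coefficients are integrable in time and satisfy two smallness conditions. Wu et al. [4] later treated the Atangana–Baleanu derivative and strongly pseudomonotone operators, with constant Lipschitz coefficients. For the QVI itself, [3] uses the condition of Noor and Oettli [5]. Nesterov and Scrimali [6] relaxed that condition, and Wachsmuth [7] showed that their bound is sharp for general strongly monotone operators.

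Once the QVI is solved, the stability constant comes from a singular Gronwall inequality with a variable coefficient $\ell(t)$. For bounded $\ell$, the inequalities of Ye, Gao and Ding [8] and Almeida [9] give the exponent $t\|\ell\|_\infty^{1/\alpha}$. For $\ell\in L^r$ with $r>1/\alpha$, the method of Medveď [10] (see also Zhu [11]) gives an exponent $Ct^{\alpha r-1}\int_0^t\ell^r$. Henry [12] and Webb [13] treat coefficients with additional structure. The Carathéodory theorem of [14] needs $r>1/\alpha$, and Yamamoto [15] leaves the range $r\le 1/\alpha$ open. At $r=1/\alpha$, the familiar device of cutting the interval into pieces on which $\ell$ has small norm leads to an exponent $C\int_0^t\ell^{1/\alpha}$ with a non-optimal $C$.

We improve the main theorem of [3] in two ways. Throughout, $0<\alpha<1$, the data are Lipschitz, and the QVI is strongly monotone and satisfies the condition of [6] at almost every time.

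First, we remove the smallness conditions and determine the growth rate of the stability constant. The exponent is $\int_0^t\ell^{1/\alpha}$, with coefficient exactly one. This holds in integral norms for $\ell\in L^{1/\alpha}$, and pointwise for $\ell\in L^{1/\alpha,1}$. For bounded $\ell$, the power in the accompanying polynomial factor is also optimal. We know of no earlier estimate with this exponent for general $\ell$, even for scalar equations. The Lebesgue exponent $1/\alpha$ cannot be lowered. In particular, the statement in [3] for merely integrable coefficients is not correct when $\alpha<1$ (Remark 3).

Second, we give a necessary and sufficient condition for each individual autonomous system driven by a time-dependent gain. The system has a stability constant depending on the gain only through its $L^1$ norm, as in [3], and independent of the forcing, exactly when its reduced vector field is dissipative in an equivalent norm. This condition does not involve $\alpha$. For every other system, the distributions of gains that allow a uniform constant are exactly those of $L^{1/\alpha,1}$. Switching between several fields is allowed.

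The first result uses the diffusive representation of the fractional integral [16]. The second uses a change of time under which the fractional equation approaches a first-order one. We then apply a nonlinear version of the classical construction of Lyapunov norms for linear differential inclusions [17].

Section 2 contains the definitions and the Gronwall inequality. Section 3 contains the main results, and Section 4 treats a complementarity system.

## 2 Preliminaries

Let $I=[0,T]$, $0<\alpha<1$ and $\rho>0$. Let $H_1,H_2$ be real Hilbert spaces, and let $P_C$ be the projection onto a closed convex set $C$. We study

$$
\begin{cases}
{}^cD^{\alpha,\rho}_{0^+}x(t)=f(t,x(t),u(t)),\\
u(t)\in K(t,u(t)),\quad \langle g(t,x(t),u(t)),w-u(t)\rangle\ge0\quad\forall w\in K(t,u(t)),\\
x(0)=x_0,
\end{cases}\tag{2.1}
$$

for a.e. $t\in I$. Here $f$ and $g$ map $I\times H_1\times H_2$ into $H_1$ and $H_2$ respectively, and the sets $K(t,u)\subset H_2$ are nonempty, closed and convex. Positive constants depending only on $\alpha$ are denoted by $C_\alpha$ and $c_\alpha$.

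**Definition 1** Put $\hat t=t^\rho/\rho$, $d\hat t=t^{\rho-1}dt$ and $k(r)=r^{\alpha-1}/\Gamma(\alpha)$. The Katugampola integral is

$$I^{\alpha,\rho}w(t)=\int_0^tk(\hat t-\hat s)w(s)\,d\hat s .$$

The relations ${}^cD^{\alpha,\rho}_{0^+}x=w$, $x(0)=x_0$ mean that $x=x_0+I^{\alpha,\rho}w$ a.e.

**Remark 1** All Lebesgue spaces and decreasing rearrangements $\ell^*$ refer to the measure $d\hat t$. The substitution $t\mapsto\hat t$ therefore reduces every statement to the case $\rho=1$. In proofs we take $\rho=1$ and write $I^\alpha w=k*w$.

We fix

$$p=\frac2{1+\alpha},\qquad q=\frac2{1-\alpha},\qquad\text{so that}\qquad \frac1p+\frac1q=1,\quad \frac1p-\frac1q=\alpha .$$

The Lorentz space $L^{1/\alpha,1}$ consists of the functions $\ell$ with $\int_0^{\hat T}k(r)\ell^*(r)\,dr<\infty$. It contains $L^r$ for every $r>1/\alpha$ and is a proper subspace of $L^{1/\alpha}$. We use three classical facts.

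**(F1)** The operator $I^\alpha:L^p\to L^q$ is bounded (Hardy–Littlewood; see [18, Theorem 3.5]).

**(F2)** For $\ell\ge0$, the rearrangement inequality [19, Chapter 2] gives
$$\int_{(s-\delta)_+}^sk(s-r)\ell(r)\,dr\le\int_0^\delta k(r)\ell^*(r)\,dr .$$
By truncation, it follows that $I^\alpha w$ is continuous and vanishes at $0$ whenever $\|w(\cdot)\|\in L^{1/\alpha,1}$.

**(F3)** Let $E_{\alpha,\beta}(z)=\sum_{n\ge0}z^n/\Gamma(\alpha n+\beta)$ and $E_\alpha=E_{\alpha,1}$. For real $c$, the kernel $k_c(t)=t^{\alpha-1}E_{\alpha,\alpha}(ct^\alpha)$ is nonnegative and satisfies $k_c=k+c\,k*k_c$. Both $E_\alpha(r^\alpha)$ and $k_1(r)$ are asymptotic to $e^r/\alpha$ as $r\to\infty$ [20].

**Definition 2** Let $h\in L^p(I,H_1)$. A pair $(y,\bar u)$ is an *$h$-solution* of (2.1) if $y\in L^q(I,H_1)$, $\bar u(t)$ solves the QVI at $(t,y(t))$ for a.e. $t$, $f(\cdot,y,\bar u)\in L^1(I,H_1)$, and

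$$y=x_0+I^{\alpha,\rho}\big(f(\cdot,y,\bar u)+h\big).$$

A *solution* is a $0$-solution.

**Definition 3** ([21], [3]) Let $\varphi\in C(I,\mathbb R_+)$. Problem (2.1) is *Mittag-Leffler–Ulam–Hyers–Rassias stable* with respect to $\varphi$ if there is $c>0$ with the following property. Whenever $\varepsilon>0$, $\|h\|\le\varepsilon\varphi$ and $(y,\bar u)$ is an $h$-solution, some solution $(x,u)$ satisfies
$$\|y(t)-x(t)\|\le c\,\varepsilon\varphi(t)E_\alpha(t)\quad\text{on } I.$$
The case $\varphi=1$ is *Mittag-Leffler–Ulam–Hyers stability*.

These properties imply the two generalized notions in [3]. Since $1\le E_\alpha(t)\le E_\alpha(T)$, the factor $E_\alpha(t)$ affects only the value of $c$.

For an equivalent norm $|\cdot|$ on $H_1$, put
$$[z,w]=\lim_{r\downarrow0}\frac{|z+rw|-|z|}{r}.$$
This bracket is sublinear in $w$, and its absolute value is at most $|w|$. A map $F$ is *dissipative* in $|\cdot|$ if $[x-y,F(x)-F(y)]\le0$ for all $x,y$. The next lemma is standard for completely positive kernels (cf. [22]).

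**Lemma 1** If $w\in L^1(I,H_1)$ and $z=I^{\alpha,\rho}w$, then $|z|\le I^{\alpha,\rho}[z,w]$ a.e.

**Proof** By (F3), $z=k_{-n}*(nz+w)$ for every $n$. Put $r_n=|nz+w|-n|z|$. Since $k_{-n}\ge0$,
$$|z|\le k_{-n}*(n|z|+r_n).$$
Apply the order-preserving operator $v\mapsto v+nk*v$ to both sides. This gives $|z|+nk*|z|\le k*(n|z|+r_n)$, that is, $|z|\le k*r_n$. Since $-|w|\le r_n\le|w|$ and $r_n\to[z,w]$, dominated convergence completes the proof. □

For $0\le\ell\in L^{1/\alpha}$ define

$$A(t)=\int_0^t\ell(s)^{1/\alpha}\,d\hat s .$$

If $\ell\in L^{1/\alpha,1}$ and $t>0$, let $\delta(t)$ be the largest $\delta\in(0,\hat t\,]$ such that
$$\int_0^\delta k(r)\,(\ell1_{[0,t]})^*(r)\,dr\le\tfrac12 .$$
Then $\delta(t)\ge\min\{\hat t,\delta(T)\}$. For bounded $\ell$,

$$\hat t/\delta(t)\le C_\alpha\big(1+\hat t\,\|\ell\|_\infty^{1/\alpha}\big).\tag{2.2}$$

**Lemma 2** Let $0\le\ell\in L^{1/\alpha}$, $0\le v\in L^q$ and $t\in(0,T]$. Write $\mathcal Vv=I^{\alpha,\rho}(\ell v)$.

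(i) If $0\le b\in L^p$ and $v\le I^{\alpha,\rho}(\ell v+b)$ on $(0,t)$, then
$$\|v\|_{L^q(0,t)}\le C_\alpha e^{A(t)}\|b\|_{L^p(0,t)} .$$

(ii) The series $\sum_n\mathcal V^nv$ converges in $L^q$ and a.e.

(iii) If $\ell\in L^{1/\alpha,1}$ and $v\le M+\mathcal Vv$ on $(0,t)$ for a constant $M\ge0$, then
$$\|v\|_{L^\infty(0,t)}\le C_\alpha M\big(\hat t/\delta(t)\big)^{(1-\alpha)/2}e^{A(t)} .$$

**Proof** (i) By adding a small constant to $b$, we may assume $b>0$. All norms in this part are taken over $(0,t)$. Put $\eta=\|b\|_p$, $w=\ell v+b$ and $z=I^\alpha w$. Hölder's inequality gives $w\in L^p$, so $z\in L^q$ by (F1). Moreover $z\ge v$.

*Step 1: an energy identity.* Let $d\mu(\xi)=\pi^{-1}\sin(\pi\alpha)\,\xi^{-\alpha}d\xi$ on $(0,\infty)$. Then
$$\int e^{-\xi r}d\mu=k(r),\qquad\int\frac{d\mu}{\xi+\gamma}=\gamma^{-\alpha}\qquad(r,\gamma>0).$$
Define
$$Z(s,\xi)=\int_0^se^{-\xi(s-r)}w(r)\,dr,\qquad \mathcal E(s)=\int Z^2d\mu,\qquad Q(s)=\int\xi Z^2d\mu .$$
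Then $z=\int Z\,d\mu$ and $\partial_sZ+\xi Z=w$. Multiply the last equation by $Z$ and integrate, first in time and then in $\xi$. Tonelli's theorem gives
$$\tfrac12\mathcal E(s)+\int_0^sQ=\int_0^swz<\infty .$$
Thus $\mathcal E$ is absolutely continuous, $\mathcal E(0)=0$, and

$$\tfrac12\mathcal E'+Q=wz\le\ell z^2+bz\quad\text{a.e.}\tag{2.3}$$

The Cauchy–Schwarz inequality with weight $\xi+\gamma$ gives, at a.e. time,

$$\gamma^\alpha z^2\le Q+\gamma\mathcal E\qquad\text{for all }\gamma\ge0.\tag{2.4}$$

We may therefore let $\gamma$ depend on time.

*Step 2: a bound for $\mathcal E$.* Choose
$$\gamma=A'+\gamma_1,\qquad\gamma_1=(b/\eta)^p+(b/\eta)\,e^{-A}(A')^{1/q}.$$
Since $\int_0^te^{-qA}A'\le1$, Hölder's inequality gives $\int_0^t\gamma_1\le2$. Since $\ell=(A')^\alpha$, concavity gives $\gamma^\alpha-\ell\ge\alpha\gamma^{\alpha-1}\gamma_1$. By (2.3) and (2.4),

$$\tfrac12\mathcal E'\le\gamma\mathcal E-(\gamma^\alpha-\ell)z^2+bz\le\gamma\mathcal E+\frac{b^2\gamma^{1-\alpha}}{4\alpha\gamma_1}.$$

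We have $\gamma^{1-\alpha}\le(A')^{2/q}+\gamma_1^{1-\alpha}$ and $2-p\alpha=p$. Bounding $\gamma_1$ from below by each of its two summands in turn, we obtain

$$e^{-2A}\frac{b^2\gamma^{1-\alpha}}{\gamma_1}\le\eta\,b\,e^{-A}(A')^{1/q}+b^2(b/\eta)^{-p\alpha}=\eta^2\gamma_1 .$$

Hence $(e^{-2A}\mathcal E)'\le2\gamma_1\big(e^{-2A}\mathcal E+\eta^2/(4\alpha)\big)$. The classical Gronwall lemma yields

$$\mathcal E(s)\le R(s)^2\quad(0\le s\le t),\qquad\text{where }R(s)=\frac{e^2}{2\sqrt\alpha}\,\eta\,e^{A(s)}.\tag{2.5}$$

*Step 3: a bound for $z$.* Now use (2.4) with $\gamma^{1-\alpha}=z^2/(2R^2)$. By (2.5), $\gamma\mathcal E\le\frac12\gamma^\alpha z^2$, so
$$Q\ge\tfrac12\gamma^\alpha z^2=2^{-q/2}z^qR^{2-q}.$$
We multiply (2.3) by $R^{q-2}$ and integrate. Note that $R'=A'R$, $\int_0^tA'R^q\le R(t)^q/q$, $q-2=\alpha q$ and $\eta\le R(t)$. Integration by parts and Hölder's inequality give

$$\int_0^tR^{q-2}\mathcal E'\ge-(q-2)\int_0^tA'R^q\ge-R(t)^q,$$

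$$\int_0^t\ell z^2R^{q-2}\le\|z\|_q^2\Big(\int_0^tA'R^q\Big)^\alpha\le\|z\|_q^2R(t)^{q-2},\qquad\int_0^tbzR^{q-2}\le\|z\|_qR(t)^{q-1}.$$

Thus $X=\|z\|_q/R(t)$ satisfies $2^{-q/2}X^q\le\frac12+X+X^2$. Since $q>2$, we get $X\le C_\alpha$, which proves (i).

(ii) The operator $\mathcal V$ is bounded on $L^q$ by (F1). The increasing sums $S_n=\sum_{i=1}^n\mathcal V^iv$ satisfy $S_n\le S_{n+1}=I^\alpha(\ell S_n+\ell v)$. By (i) they are bounded in $L^q$, and monotone convergence applies.

(iii) We may assume $M>0$. Write $\delta=\delta(t)$. We have $M=I^\alpha b$ for $b(s)=Ms^{-\alpha}/\Gamma(1-\alpha)$, and $\|b\|_{L^p(0,t)}=C_\alpha Mt^{1/q}$. Use the notation of (i), and split the integral defining $z(s)$ at $(s-\delta)_+$. For $s>\delta$, the earlier part equals

$$\int e^{-\xi\delta}Z(s-\delta,\xi)\,d\mu\le k(2\delta)^{1/2}R(t)\le C_\alpha M(t/\delta)^{1/q}e^{A(t)}.$$

The later part is at most $M+\mathcal Nv(s)$, where
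$$\mathcal Nv(s)=\int_{(s-\delta)_+}^sk(s-r)\ell(r)v(r)\,dr .$$
Hence $v\le M'+\mathcal Nv$ on $(0,t)$, with $M'=C_\alpha M(t/\delta)^{1/q}e^{A(t)}$. By (F2), $\mathcal N1\le\frac12$ on $(0,t)$. By (ii), $0\le\mathcal N^nv\le\mathcal V^nv\to0$ a.e. Iteration gives $v\le2M'$. □

## 3 Main Results

We impose the following conditions.

**(A1)** The maps $f(\cdot,x,u)$, $g(\cdot,x,u)$ and $P_{K(\cdot,u)}z$ are strongly measurable. There are measurable functions $\alpha_f,\beta_f,L_1,L_2,a,\tau:I\to[0,\infty)$ such that, for a.e. $t$ and all values of the other variables,

$$\|f(t,x_1,u_1)-f(t,x_2,u_2)\|\le\alpha_f(t)\|x_1-x_2\|+\beta_f(t)\|u_1-u_2\|,$$
$$\|g(t,x_1,u_1)-g(t,x_2,u_2)\|\le L_1(t)\|x_1-x_2\|+L_2(t)\|u_1-u_2\|,$$
$$\langle g(t,x,u_1)-g(t,x,u_2),u_1-u_2\rangle\ge a(t)\|u_1-u_2\|^2,$$
$$\|P_{K(t,u_1)}z-P_{K(t,u_2)}z\|\le\tau(t)\|u_1-u_2\|.$$

**(A2)** For a.e. $t$, $\;0<a(t)\le L_2(t)$ and $\tau(t)<a(t)/L_2(t)$.

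No uniform margin is required in (A2). Define

$$\lambda=\frac{L_1}{a\sqrt{1-\tau^2}-\tau\sqrt{L_2^2-a^2}},\qquad\ell_0=\alpha_f+\lambda\beta_f.\tag{3.1}$$

The denominator is positive by (A2). In the next lemma, unique solvability is due to Nesterov and Scrimali [6]. We include a proof because we need the precise constant $\lambda$.

**Lemma 3** Under (A1) and (A2), for a.e. $t$ and every $x$ the QVI in (2.1) has a unique solution $U(t,x)$. It is strongly measurable in $t$, and
$$\|U(t,x_1)-U(t,x_2)\|\le\lambda(t)\|x_1-x_2\|.$$

**Proof** We omit $t$. Let $C_1,C_2$ be closed convex sets with $\|P_{C_1}z-P_{C_2}z\|\le d$ for all $z$. Suppose that $u_i\in C_i$ and $\langle\xi_i,w-u_i\rangle\ge0$ for all $w\in C_i$. We claim that

$$\langle\xi_1-\xi_2,u_1-u_2\rangle\le d\,\|\xi_1-\xi_2\|.\tag{3.2}$$

For $r>0$ put $w=P_{C_2}(u_1-r\xi_1)$. Since $u_1=P_{C_1}(u_1-r\xi_1)$, we have $\|w-u_1\|\le d$. The projection inequality gives
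$$\langle\xi_1,w-u_2\rangle\le r^{-1}\langle u_1-w,w-u_2\rangle=O(1/r).$$
Also $\langle\xi_2,w-u_2\rangle\ge0$. Hence the left side of (3.2) is at most $\langle\xi_1-\xi_2,u_1-w\rangle+O(1/r)$. Letting $r\to\infty$ proves the claim.

Fix $x$. The variational inequality for $g(x,\cdot)$ on $K(v)$ has a unique solution $Sv$, namely the fixed point of the contraction $u\mapsto P_{K(v)}(u-aL_2^{-2}g(x,u))$. By (3.2),
$$a\|Sv-Sv'\|^2\le\tau L_2\|v-v'\|\,\|Sv-Sv'\|.$$
So $S$ is a contraction, and its fixed point is $U(x)$. Both fixed points are limits of Picard iterates starting at $0$, which gives measurability in $t$.

Finally, let $u_i=U(x_i)$ be distinct, and put $n=(u_1-u_2)/\|u_1-u_2\|$. The function
$$\Theta(\xi)=\sqrt{1-\tau^2}\,\langle\xi,n\rangle-\tau\|\xi-\langle\xi,n\rangle n\|$$
is $1$-Lipschitz. For $\xi=g(x_1,u_1)-g(x_2,u_2)$, inequality (3.2) gives $\langle\xi,n\rangle\le\tau\|\xi\|$, and hence $\Theta(\xi)\le0$. For $\xi'=g(x_1,u_1)-g(x_1,u_2)$, we have $\langle\xi',n\rangle\ge a\|u_1-u_2\|$ and $\|\xi'\|\le L_2\|u_1-u_2\|$. Therefore

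$$\Big(a\sqrt{1-\tau^2}-\tau\sqrt{L_2^2-a^2}\Big)\|u_1-u_2\|\le\Theta(\xi')\le\|\xi'-\xi\|\le L_1\|x_1-x_2\|.\qquad\square$$

The reduced field $\Phi(t,x)=f(t,x,U(t,x))$ is thus $\ell_0(t)$-Lipschitz in $x$. Our last condition is one-sided.

**(A3)** There are an equivalent norm $|\cdot|$ on $H_1$ and a function $0\le\ell\in L^{1/\alpha}$ such that, for a.e. $t$ and all $x,y$,
$$[x-y,\Phi(t,x)-\Phi(t,y)]\le\ell(t)|x-y|.$$

If $\ell_0\in L^{1/\alpha}$, then (A3) holds with the Hilbert norm and $\ell=\ell_0$.

**Theorem 1** Assume (A1)–(A3), and equip $H_1$ with the norm $|\cdot|$. Then (2.1) has at most one solution. If $(x,u)$ is a solution and $(y,\bar u)$ is an $h$-solution, then for $0<t\le T$,

$$\|y-x\|_{L^q(0,t)}\le C_\alpha\exp\Big(\int_0^t\ell(s)^{1/\alpha}s^{\rho-1}ds\Big)\|h\|_{L^p(0,t)}.\tag{3.3}$$

If $\ell\in L^{1/\alpha,1}$, then also

$$\|y-x\|_{L^\infty(0,t)}\le C_\alpha\,\hat t^{\,\alpha}\big(\hat t/\delta(t)\big)^{(1-\alpha)/2}e^{A(t)}\|h\|_{L^\infty(0,t)}.\tag{3.4}$$

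In particular, for bounded $\ell$,

$$\|y-x\|_{L^\infty(0,t)}\le C_\alpha\,\hat t^{\,\alpha}\big(1+\hat t\,\|\ell\|_\infty^{1/\alpha}\big)^{(1-\alpha)/2}e^{A(t)}\|h\|_{L^\infty(0,t)}.\tag{3.5}$$

**Proof** By Lemma 3, $u=U(\cdot,x)$ and $\bar u=U(\cdot,y)$. Hence
$$y-x=I^\alpha\big(\Phi(\cdot,y)-\Phi(\cdot,x)+h\big).$$
Lemma 1 and (A3) show that $v=|y-x|$ satisfies $v\le I^\alpha(\ell v+|h|)$. Lemma 2(i) gives (3.3), and the case $h=0$ gives uniqueness. Lemma 2(iii) with $M=t^\alpha\|h\|_{L^\infty(0,t)}/\Gamma(1+\alpha)$ gives (3.4). Then (2.2) gives (3.5). □

**Theorem 2** Assume (A1) and (A2).

(i) If $\ell_0\in L^{1/\alpha}$ and $\Phi(\cdot,0)\in L^p$, then (2.1) has exactly one $h$-solution for every $h\in L^p$.

(ii) If $\ell_0$ and $\|\Phi(\cdot,0)\|$ belong to $L^{1/\alpha,1}$, then the state of this $h$-solution is continuous for every bounded $h$. Moreover, (2.1) is Mittag-Leffler–Ulam–Hyers stable, and it is Mittag-Leffler–Ulam–Hyers–Rassias stable with respect to every nondecreasing $\varphi\in C(I,\mathbb R_+)$.

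**Proof** Take $\ell=\ell_0$ and the Hilbert norm.

(i) By (F1), the map $y\mapsto x_0+I^\alpha(\Phi(\cdot,y)+h)$ is continuous from $L^q(I,H_1)$ into itself. Its iterates, starting at $y_0=x_0$, satisfy $\|y_{n+1}-y_n\|\le\mathcal V^n\|y_1-y_0\|$ pointwise a.e. By Lemma 2(ii) they converge to a fixed point. Uniqueness follows from Theorem 1 applied to $f+h$.

(ii) By (F2), $\|y\|\le M+\mathcal V\|y\|$ for some constant $M$. So $y$ is bounded by Lemma 2(iii). Then $\|\Phi(\cdot,y)+h\|\in L^{1/\alpha,1}$, and $y$ is continuous by (F2). If $\|h\|\le\varepsilon\varphi$, then $\|h\|_{L^\infty(0,t)}\le\varepsilon\varphi(t)$. Since $t/\delta(t)\le T/\delta(T)$, stability follows from (3.4). □

**Remark 2** The contraction argument in [3] requires $\tau+\sqrt{1-a^2/L_2^2}<1$, which implies (A2). The Lipschitz conditions there are imposed for $x$ in a ball. Composing the data with the radial retraction, as is done in [3], makes these conditions global without changing the problem inside the ball.

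We next show that the estimates are optimal in terms of the constants in (A1). The planar QVI below is modelled on the example in [7, Theorem 3.6].

**Theorem 3** Let $\alpha_f,\beta_f,L_1,L_2,a,\tau$ be any nonnegative measurable functions satisfying (A2). There is a problem (2.1), with $H_1=\mathbb R$, $H_2=\mathbb R^2$ and $x_0=0$, that satisfies (A1) with these functions and has $\Phi(t,x)=\ell_0(t)x$. It has the solution $x=0$. With $\ell=\ell_0$, its $h$-solutions $y$ have the following properties.

(i) If $\ell$ is constant and $A(T)\ge1$, then $\|y\|_q\ge c_\alpha e^{A(T)}\|h\|_p$ for some $h\ne0$. Thus (3.3) is optimal up to the value of $C_\alpha$.

(ii) Let $\omega\ge0$ be continuous and not identically zero. If $\ell=\nu\omega$ and $h=1$, then $\log y(T)/A(T)\to1$ as $\nu\to\infty$.

(iii) If the power $(1-\alpha)/2$ in (3.5) is replaced by a smaller one, then no constant makes (3.5) valid for all bounded $\ell$.

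(iv) If $\ell=\hat t^{\,-\alpha}/\Gamma(2-\alpha)$, which belongs to $L^r$ for every $r<1/\alpha$, then $x(t)=c\,\hat t$ is a solution for every $c\in\mathbb R$.

**Proof** Identify $H_2$ with $\mathbb C$. Define $0\le\theta_1<\theta_2\le\pi/2$ by $\cos\theta_1=a/L_2$ and $\cos\theta_2=\tau$, and put $n=e^{i\theta_2}$. Let

$$K(t,u)=\{w:\langle w,n\rangle=\tau\operatorname{Re}u\},\qquad g=L_2e^{i\theta_1}u+iL_1xn,\qquad f=\alpha_fx+\beta_f\operatorname{Re}u .$$

Since $P_{K(t,u)}z=z-\langle z,n\rangle n+\tau(\operatorname{Re}u)n$, condition (A1) holds. The constraint $u\in K(t,u)$ says that $u$ is real. The variational inequality says that $\langle g,in\rangle=0$, that is, $L_2\sin(\theta_2-\theta_1)u=L_1x$. Hence $U(t,x)=\lambda x$ and $\Phi(t,x)=\ell_0x$.

(i) Put $\gamma=\ell^{1/\alpha}$ and $h(s)=e^{-\gamma s}$. By (F3),
$$k_\ell(s)=\gamma^{1-\alpha}k_1(\gamma s)\ge c_\alpha\gamma^{1-\alpha}e^{\gamma s}.$$
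Therefore $y(s)=(k_\ell*h)(s)\ge c_\alpha\gamma^{-\alpha}\sinh\gamma s$. Since $\gamma T=A(T)\ge1$, this gives $\|y\|_q\ge c_\alpha\gamma^{-\alpha-1/q}e^{A(T)}$. On the other hand, $\|h\|_p\le\gamma^{-1/p}=\gamma^{-\alpha-1/q}$.

(ii) The upper limit is at most $1$ by (3.5). For the lower limit, take a partition $0=t_0<\dots<t_N=T$. Let $\omega_i$ be the minimum of $\omega$ on $[t_i,t_{i+1}]$, and put $W_i=\int_0^{t_i}(\ell y+1)$. Since $y\ge0$, we have $W_1\ge t_1$. On $[t_i,t_{i+1}]$,
$$y(s)\ge k(T)W_i+\nu\omega_i\int_{t_i}^sk(s-r)y(r)\,dr .$$
Iteration gives $y(s)\ge k(T)W_iE_\alpha(\nu\omega_i(s-t_i)^\alpha)$, and so
$$W_{i+1}\ge W_i\Big(1+k(T)\nu\omega_i\int_0^{t_{i+1}-t_i}E_\alpha(\nu\omega_ir^\alpha)\,dr\Big).$$
Since $y(T)\ge k(T)W_N$, (F3) yields
$$\liminf_{\nu\to\infty}\nu^{-1/\alpha}\log y(T)\ge\sum_{i=1}^{N-1}\omega_i^{1/\alpha}(t_{i+1}-t_i).$$
As the mesh tends to zero, the right side tends to $\int_0^T\omega^{1/\alpha}=\nu^{-1/\alpha}A(T)$.

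(iii) By scaling, take $T=1$. For $\kappa>0$ and $0<\epsilon<\frac12$ put
$$m=\frac{\Gamma(\kappa+\alpha)}{\Gamma(\kappa)},\qquad\psi(s)=(1+\epsilon-s)^{-\kappa},\qquad\ell(s)=m(1+\epsilon-s)^{-\alpha}1_{[1/2,1]}(s).$$
The beta integral gives
$$\psi(s)=m\int_{-\infty}^sk(s-r)(1+\epsilon-r)^{-\alpha}\psi(r)\,dr .$$
For $s\ge\frac12$, the part $r<\frac12$ contributes at most $\psi(\frac12)\le2^\kappa$. Hence $\psi\le2^\kappa+\mathcal V\psi$ on $[\frac12,1]$. For $h=1$ we have $y\ge c_\alpha+\mathcal Vy$ on the same interval. Iterating both inequalities and using Lemma 2(ii), we get $y\ge c_\alpha2^{-\kappa}\psi$ there. Thus
$$y(1)\ge c_\alpha2^{-\kappa}\epsilon^{-\kappa},\qquad A(1)\le m^{1/\alpha}\log(1/\epsilon),\qquad\|\ell\|_\infty^{1/\alpha}=m^{1/\alpha}/\epsilon .$$
If (3.5) holds with a power $\vartheta$, then letting $\epsilon\to0$ gives $\vartheta\ge\kappa-m^{1/\alpha}$. By Stirling's formula,
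$$m=\kappa^\alpha\Big(1-\frac{\alpha(1-\alpha)}{2\kappa}+O(\kappa^{-2})\Big).$$
Letting $\kappa\to\infty$ gives $\vartheta\ge(1-\alpha)/2$.

(iv) This follows from $I^\alpha(t^{1-\alpha})=\Gamma(2-\alpha)\,t$. □

**Remark 3** Take $\rho=1$, $f=t^{-\alpha}x/\Gamma(2-\alpha)$, $g=u$, $K=\mathbb R$ and $x_0=0$. For small $T$, these data satisfy conditions (A1)–(A3), (3.8) and (3.9) of [3]. Yet every $x=ct$ is a solution. The proof in [3] replaces the Lipschitz coefficient by its $L^1$ norm inside the singular integral, and this step is not valid.

Theorem 3 concerns the worst system with given constants. We now turn to an arbitrary fixed system. Let $g$ and $K$ be independent of $t$ and satisfy their parts of (A1) and (A2) with constant coefficients. Let $f_j:H_1\times H_2\to H_1$, $j\in J$, be maps with a common Lipschitz constant. The set $J$ may be a single point. By Lemma 3, the fields
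$$F_j(x)=f_j(x,U(x))$$
have a common Lipschitz constant $L$. Consider (2.1) with

$$f(t,x,u)=\beta(t)f_{j(t)}(x,u)+\zeta(t),\tag{3.6}$$

where the *gain* $\beta\ge0$ is bounded and measurable, $j(\cdot)$ is a step function, and $\zeta\in L^\infty(I,H_1)$. Theorem 2(ii) applies to all these problems. Let $c(\beta)$ be the least constant such that
$$\|y-x\|_\infty\le c(\beta)\|h\|_\infty$$
for all $x_0$, $j(\cdot)$, $\zeta$ and bounded $h$, where $x$ is the solution and $y$ is the $h$-solution. It is finite by (3.5).

**Theorem 4** In this setting, let $0\le\beta_0\in L^1$. Then

$$\sup\{c(\beta):\beta\text{ is a gain with }\beta^*\le\beta_0^*\}<\infty\tag{3.7}$$

if and only if at least one of the following holds:

(a) $\beta_0\in L^{1/\alpha,1}$;

(b) there is an equivalent norm on $H_1$ in which all the fields $F_j$ are dissipative.

**Proof** In case (a), apply (3.4) with $\ell=L\beta$. The quantities $A(T)$ and $1/\delta(T)$ are at most those of $L\beta_0$, so (3.7) holds. In case (b), apply (3.4) with $\ell=0$.

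Conversely, suppose that the supremum $c_0$ in (3.7) is finite and that (a) fails. We prove (b).

*Step 1: truncated gains.* For $n\ge1$ put $b_n(r)=\min\{\beta_0^*(r),r^{-\alpha}/n\}$. We claim that $r^{\alpha-1}b_n(r)$ is not integrable at $0$.

If $\beta_0^*(r)\le r^{-\alpha}/n$ for all small $r$, this is the failure of (a). Otherwise there are $r_i\to0$ with $\beta_0^*(r_i)>r_i^{-\alpha}/n$. Then $b_n\ge r_i^{-\alpha}/n$ on $(0,r_i)$, so $\int_0^{r_i}r^{\alpha-1}b_n\,dr\ge1/(n\alpha)$ for every $i$. This again excludes integrability.

*Step 2: passage to a first-order equation.* Let $S>0$, let $j(\cdot)$ be a step function on $[0,S]$, and let $G\in L^\infty((0,S),H_1)$. Let $X$ and $Y$ be two solutions of

$$X'(\sigma)=F_{j(\sigma)}(X(\sigma))+G(\sigma).\tag{3.8}$$

We claim that

$$\|Y(S)-X(S)\|\le M\|Y(0)-X(0)\|,\qquad M=\max\{1,\ \Gamma(1+\alpha)T^{-\alpha}c_0\}.\tag{3.9}$$

For large $n$, let $\beta_n(s)=b_n(T-s)$ on $[T-1/n,t_n]$ and $\beta_n=0$ elsewhere. Put
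$$\sigma_n(t)=\int_0^tk(T-s)\beta_n(s)\,ds .$$
By Step 1, we can choose $t_n<T$ so that $\sigma_n(t_n)=S$. The gain $\beta_n$ is bounded and satisfies $\beta_n^*\le\beta_0^*$. Since $\beta_0^*$ is positive near $0$, the map $\sigma_n$ is a bi-Lipschitz bijection of $[T-1/n,t_n]$ onto $[0,S]$.

Use (3.6) with gain $\beta_n$, switching signal $j\circ\sigma_n$, and
$$\zeta=\beta_n\,(G\circ\sigma_n),\qquad x_0=X(0),\qquad h=\Gamma(1+\alpha)T^{-\alpha}\big(Y(0)-X(0)\big).$$
Let $X_n$ and $Y_n$ be the solution and the $h$-solution on $[T-1/n,t_n]$, written as functions of $\sigma=\sigma_n(t)$. The substitution $\sigma'=\sigma_n(s)$ gives

$$Y_n(\sigma)=X(0)+(t/T)^\alpha\big(Y(0)-X(0)\big)+\int_0^\sigma\kappa_n(\sigma,\sigma')\big(F_{j(\sigma')}(Y_n(\sigma'))+G(\sigma')\big)\,d\sigma',$$

where
$$\kappa_n(\sigma,\sigma')=\frac{k(t-s)}{k(T-s)}=\Big(1-\frac{T-t}{T-s}\Big)^{\alpha-1}.$$
Since $\beta_n(s)\le(T-s)^{-\alpha}/n$ and $\Gamma(\alpha)\ge1$, we have $\sigma-\sigma'\le\frac1n\log\frac{T-s}{T-t}$. Consequently,

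$$1\le\kappa_n(\sigma,\sigma')\le\big(1-e^{-n(\sigma-\sigma')}\big)^{\alpha-1},\qquad\int_0^\sigma(\kappa_n-1)\,d\sigma'\le\frac{C_\alpha}n .$$

Subtract the integrated form of (3.8) for $Y$, and put $d_n(\sigma)=\max_{[0,\sigma]}\|Y_n-Y\|$. The derivative $Y'$ is bounded, and $t/T\to1$ uniformly. Hence
$$d_n(\sigma)\le o(1)+\frac{C_\alpha L}n\,d_n(\sigma)+L\int_0^\sigma d_n ,$$
with $o(1)$ uniform in $\sigma$. By the classical Gronwall lemma, $Y_n\to Y$ uniformly. In the same way, $X_n\to X$. Since $\|Y_n(S)-X_n(S)\|\le c_0\|h\|$, inequality (3.9) follows.

*Step 3: a translation-invariant distance.* Let $V(z)$ be the supremum of $\|Y(S)-X(S)\|$ over all $S\ge0$, all $j(\cdot)$ and $G$, and all pairs of solutions of (3.8) with $Y(0)-X(0)=z$. By (3.9),
$$\|z\|\le V(z)\le M\|z\|.$$
Exchanging $X$ and $Y$ shows that $V$ is even. Inserting a third solution, starting at $X(0)+z_1$, shows that $V(z_1+z_2)\le V(z_1)+V(z_2)$. In particular, $V$ is $M$-Lipschitz.

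Let $\phi_\sigma$ be the flow of one of the fields $F_j$. We claim that

$$V(\phi_\sigma y-\phi_\sigma x)\le V(y-x)\qquad(\sigma\ge0).\tag{3.10}$$

Take any pair $(\tilde X,\tilde Y)$, defined on $[0,S]$, that is admissible in the definition of the left side. We build a pair of solutions of (3.8) starting at $(x,y)$ in three stages.

1. Follow $\phi$ for time $\sigma$.
2. For a further time $\epsilon$, choose a bounded $G$ so that the first solution moves along the segment from $\phi_\sigma x$ to $\tilde X(0)$.
3. Use the switching signal and the forcing of $(\tilde X,\tilde Y)$.

In the second stage, the difference $Z$ of the two solutions satisfies $\|Z'\|\le L\|Z\|$ whatever $G$ is. It therefore changes by $O(\epsilon)$. So the final difference tends to $\tilde Y(S)-\tilde X(S)$ as $\epsilon\to0$, and its norm is at most $V(y-x)$. This proves (3.10).

*Step 4: the norm.* Define
$$|z|=\limsup_{r\downarrow0}\frac{V(rz)}r .$$
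This is a norm, and $\|z\|\le|z|\le M\|z\|$. The curve $\chi(s)=\phi_\sigma(x+sz)$ is Lipschitz with values in a Hilbert space. It is therefore differentiable a.e. and is the integral of its derivative. At a point of differentiability, the Lipschitz continuity of $V$ and (3.10) give
$$|\chi'(s)|=\limsup_{r\downarrow0}\frac{V(\chi(s+r)-\chi(s))}r\le\limsup_{r\downarrow0}\frac{V(rz)}r=|z| .$$
Integration over $[0,1]$ yields $|\phi_\sigma(x+z)-\phi_\sigma x|\le|z|$. As $\sigma\downarrow0$, the left side equals $|z+\sigma(F_j(x+z)-F_j(x))|+o(\sigma)$. Hence $[z,F_j(x+z)-F_j(x)]\le0$ for all $x$, $z$ and $j$, which is (b). □

**Corollary 1** For the systems (3.6), the following statements are equivalent.

(i) The fields $F_j$ are dissipative in a common equivalent norm.

(ii) The constants $c(\beta)$ are bounded over all gains.

(iii) For some $r\in[1,1/\alpha]$ and some $\eta>0$, the constants $c(\beta)$ are bounded over the gains with $\|\beta\|_r\le\eta$.

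(iv) There is $C$ such that $c(\beta)\le C\hat T^\alpha$ for every horizon $T>0$ and every gain $0\le\beta\le1$.

In particular, the validity of (ii)–(iv) does not depend on $\alpha\in(0,1)$ or on $\rho$.

**Proof** Estimate (3.5) with $\ell=0$ shows that (i) implies (ii) and (iv). Clearly (ii) implies (iii). If (iii) holds, choose $0\le\beta_0\in L^{1/\alpha}\setminus L^{1/\alpha,1}$ with $\|\beta_0\|_r\le\eta$. Theorem 4 then gives (i).

Finally, rescaling $[0,T]$ to $[0,1]$ multiplies the gain, the forcing and $h$ by $T^\alpha$. Every gain on $[0,1]$ arises in this way from a gain bounded by $1$. So (iv) implies (ii) on $[0,1]$, and hence (i). □

**Remark 4** For a single linear field $F(x)=Bx$ on $\mathbb R^n$, statement (i) means that $e^{\sigma B}$ is bounded for $\sigma\ge0$. Matignon's condition $|\arg z|>\alpha\pi/2$ on the eigenvalues $z$ of $B$ gives asymptotic stability for a constant positive gain [23]. It is therefore not sufficient for (iv).

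## 4 An Example

**Example 1** Let $H_1=H_2=\mathbb R^2$ and $\theta\ge0$. Let $\beta$ and $\zeta$ be as in (3.6). Consider the quasi-complementarity system

$$
\begin{cases}
{}^cD^{\alpha,\rho}_{0^+}x=\beta(t)(\theta u-x)+\zeta(t),\qquad x(0)=x_0,\\
0\le u_1-\tfrac12u_2\ \perp\ u_1-x_1\ge0,\\
0\le u_2-\tfrac12u_1\ \perp\ u_2-x_2\ge0 .
\end{cases}\tag{4.1}
$$

This is (2.1) with $g(x,u)=u-x$ and $K(u)=\{w:w_1\ge u_2/2,\ w_2\ge u_1/2\}$. Conditions (A1) and (A2) hold with $a=L_1=L_2=1$ and $\tau=\frac12$. Direct substitution shows that
$$U(x)=\big(\max\{x_1,x_2/2,0\},\ \max\{x_2,x_1/2,0\}\big).$$
This map is nonexpansive in the maximum norm. In that norm, $F(x)=\theta U(x)-x$ therefore satisfies
$$[x-y,F(x)-F(y)]\le(\theta-1)|x-y|.$$

If $\theta\le1$, Corollary 1 gives one Ulam–Hyers constant for all gains, however large. The Euclidean norm does not detect this at $\theta=1$, because $\langle x,F(x)-F(0)\rangle=1$ for $x=(4,1)$.

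If $\theta>1$, then $F(x)-F(0)=(\theta-1)x$ for $x=(s,s)$ with $s>0$. So $F$ is dissipative in no norm. By Theorem 4, (3.7) holds exactly when $\beta_0\in L^{1/\alpha,1}$. Theorem 1 applies with $\ell=(\theta-1)\beta$. For $x_0=0$, $\zeta=0$ and $h=(1,1)$, the $h$-solution stays on the diagonal and solves the scalar equation of Theorem 3. The exponent is thus asymptotically attained for large multiples of any nonzero continuous gain.

For instance, take $\alpha=\frac12$, $\rho=1$, $\theta=2$ and $\beta(t)=\sin^2t$. Then $A(t)=3t/8+O(1)$. For $\|h\|\le\varepsilon$, estimate (3.5) gives
$$\|y(t)-x(t)\|\le C\varepsilon\,t^{1/2}(1+t)^{1/4}e^{3t/8}\qquad(t>0).$$
With the same $\ell$, the inequalities of [8, 9] give the growth factor $E_{1/2}(t^{1/2})\sim2e^t$.
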